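# COMBINING FORECASTS UNDER ARBITRARY VOLATILITY: THE PRICE OF NOT KNOWING THE VARIANCES

Claude

*Autonomous unpublished manuscript*

We consider combining $M$ forecasting procedures over $n$ periods when squared errors are measured relative to the conditional variance. Existing risk bounds for this criterion need the variances to be known, well estimated, or confined to a fixed range. We show that a shape condition on the errors, essentially symmetry and unimodality, can replace all of these requirements. A method that needs no tuning matches the best candidate up to a constant factor and a penalty of order $(\log M/n)^{2/3}$, whatever the variance process. No method does better, even with normal errors. More generally, we determine the minimax risk, up to constants, for every bound on the tail of the volatility and every level of accuracy of the best candidate.

We also find the price of improving on the candidates. For convex combining it is of order $(M/n^2)^{1/3}$ when $M\le\sqrt n$, and for larger $M$ unknown volatility leaves the classical rate unchanged. The price of sparse combining is determined at every sparsity level. Finally, protection against arbitrary volatility can be added to any given combining method without slowing its convergence.

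## 1. INTRODUCTION

Since Bates and Granger (1969), forecasts have usually been combined by weighting them according to their past errors. Economic series make this difficult, because their volatility changes. An error of a given size is serious in a quiet period and nearly meaningless in a turbulent one, and whoever combines the forecasts seldom knows which kind of period has just occurred.

Yang (2004) accordingly measured squared errors in units of the conditional variance. With known variances and normal errors, his algorithm AFTER matches the best of $M$ candidates up to a constant factor and a penalty of order $\log M/n$. With unknown variances, his bounds for this criterion contain the risk of a variance estimator, and his consistency result assumes that this estimator is consistent. He noted that reliable variance estimates may be unavailable. His method for that case, however, concerns unstandardized loss and assumes uniformly bounded exponential moments.

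This leaves a basic question. Can forecasts be combined successfully when the variances cannot be estimated at all, and at what price? A positive answer is not obvious. Each variance governs one observation, so the loss to be minimized is never observed, even after the fact. We answer the question, with matching upper and lower bounds, for both of the goals that Yang distinguished: combining for adaptation and combining for improvement.

### 1.1. The Forecasting Problem

Let $Y_1,Y_2,\ldots$ be adapted to a filtration $(\mathcal F_i)$. The field $\mathcal F_{i-1}$ contains everything determined before $Y_i$ is revealed, including outside information. Write $E_i$ for expectation given $\mathcal F_{i-1}$, and let $m_i$ and $v_i\in(0,\infty)$ be the conditional mean and variance of $Y_i$.

Candidate $\delta_j$ issues an $\mathcal F_{i-1}$-measurable forecast $f_{j,i}$. A *combined procedure* $\delta$ computes its forecast $\hat y_i$ from $Y_1,\ldots,Y_{i-1}$ and the candidate forecasts up to time $i$. It does not see the outside information. Its risk is

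$$R(\delta;n)=\frac1n\sum_{i=1}^nE\,\frac{(\hat y_i-m_i)^2}{v_i},\tag{1}$$

and it is *consistent* if $R(\delta;n)\to0$. This is the criterion of Theorems 1–4 of Yang (2004). Under normality it is twice the average Kullback–Leibler divergence caused by the error in the mean. His bounds use the following condition.

**Condition 0.** For some $\tau\ge1$, almost surely $|f_{j,i}-m_i|\le\sqrt{\tau v_i}$ for all $i$ and $j$.

Some such restriction is needed for (1), since a single choice between distant, untested candidates can cost any amount. To cover unrestricted candidates as well, we use the truncated risk

$$\bar R(\delta;n)=\frac1n\sum_{i=1}^nE\rho_i(\hat y_i),\qquad \rho_i(a)=\min\Big\{1,\frac{(a-m_i)^2}{v_i}\Big\}.$$

Call a combined procedure *internal* if its forecast always lies in the range of the candidate forecasts. Under Condition 0, internal procedures satisfy $\bar R\le R\le\tau\bar R$.

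Our assumption on the errors concerns their shape only.

**Condition 1.** Given $\mathcal F_{i-1}$, the error $(Y_i-m_i)/\sqrt{v_i}$ has a bounded density $h_i$ that is symmetric about zero and nonincreasing on $[0,\infty)$. For some $\kappa\ge1$,

$$\int_{-\infty}^{\infty}\frac{h_i(0)-h_i(u)}{u^2}\,du\le\kappa .$$

The integral condition excludes a cusp at the mode. It holds with $\kappa=1$ for normal and uniform errors, and with $\kappa=\nu/(\nu-2)$ for $t$ errors with $\nu>2$ degrees of freedom. The densities may be unknown, random and different in every period. We assume no stationarity or mixing, and no bounds or moments for $v_i$.

### 1.2. Relation to Earlier Work

Robust versions of AFTER were developed by Wei and Yang (2012) and Cheng, Wang, and Yang (2015). Like the recent version of He et al. (2026), they work with scale estimates. Moulin, Esposito, and van der Hoeven (2025) and Shibukawa and Ito (2026) treat heavy-tailed losses under a common moment bound. Their losses are not standardized. Passing from unstandardized squared loss to (1) costs the ratio of the largest to the smallest variance, which is unbounded here.

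The closest results concern estimating a common mean from independent observations with unknown, unequal variances (Chierichetti et al., 2014; Liang and Yuan, 2020; Compton and Valiant, 2024; Han, Shetty, and Shkrob, 2026). Compton and Schramm (2026) extend this work to linear regression in dimension $d$. They show that about $d^{3/4}n^{1/4}$ precise observations suffice for accurate estimation, up to logarithmic factors. Our rate for the special case of an exactly correct candidate is the counterpart of that threshold, and our lower bounds use the two-scale normal mixtures of this literature. Those papers estimate the parameter of a correctly specified mean. Here every candidate may be wrong, the data are dependent, and the unknown variances enter the loss itself. We shall see that wrong candidates change the exponent.

### 1.3. The Price of Combining

For a target class $\Psi$ of combined procedures, let $R(\Psi;n)=\inf_{\delta\in\Psi}R(\delta;n)$.

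**DEFINITION 1.** *For $K\ge1$, the price of $\Psi$ is*

$$\Pi_K(\Psi)=\inf_\delta\,\sup\,\{R(\delta;n)-K\,R(\Psi;n)\}.$$

*The infimum is over combined procedures. The supremum is over all processes and candidates that satisfy the conditions in force.*

Yang's bounds for (1) also have a factor $K>1$, and Proposition 1 shows that it cannot be avoided here. For a finite list we assume throughout that $M\ge2$ and

$$\varepsilon=\log(eM)/n\le1 .$$

Positive constants $C$, $c$ and $K_0$, and those implied by $\asymp$, depend at most on $\kappa$ and $\tau$. In lower bounds for $\Pi_K$ they may also depend on $K$. The table gives the main orders. Each entry in its last column is both an upper and a lower bound.

| Target | Variances known | Variances arbitrary and unknown |
|---|---|---|
| Best candidate | $\log M/n$ | $(\log M/n)^{2/3}$ |
| Best candidate, when one is exact | $\log M/n$ | $(\log M/n)^{3/4}$ |
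| Best convex combination, $M\le\sqrt n$ | $M/n$, up to a logarithm | $(M/n^2)^{1/3}$ |
| Best convex combination, $M>\sqrt n$ | $n^{-1/2}$, up to a logarithm | $\{\log(eM/\sqrt n)/n\}^{1/2}$ |

Section 2 treats adaptation, Section 3 treats improvement, and Section 4 concludes. The Appendix contains the proofs.

## 2. COMBINING FOR ADAPTATION WITHOUT VARIANCE ESTIMATES

### 2.1. Weighting by Relative Errors

We allow partial knowledge of the volatility, in the form of a lower bound.

**Condition 2.** Before forecasting $Y_i$, the combiner is given an $\mathcal F_{i-1}$-measurable *floor* $s_i\in[0,\sqrt{v_i}]$. The ratios $\Lambda_i=\sqrt{v_i}/s_i$ satisfy

$$\frac1n\sum_{i=1}^nP(\Lambda_i>x)\le G(x),\qquad x\ge1,$$

where $G:[1,\infty)\to[0,1]$ is nonincreasing and right-continuous.

This is no restriction, because $s_i=0$ and $G\equiv1$ are always admissible.

Compare two forecasts $a$ and $b$ through the score

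$$S_i(a,b)=\frac{(Y_i-b)^2-(Y_i-a)^2}{(Y_i-b)^2+(Y_i-a)^2+2s_i^2},\tag{2}$$

with $0/0=0$. It is antisymmetric and lies in $[-1,1]$. Choose positive prior weights $\pi_j$ summing to one and a number $L\ge1$. For a finite list, take $\pi_j=1/M$ and $L=\log(eM)$. Define recursively

$$W_{j,i}=\frac{\pi_j\exp\big(\eta_i\sum_{t<i}g_{j,t}\big)}{\sum_k\pi_k\exp\big(\eta_i\sum_{t<i}g_{k,t}\big)},\qquad g_{j,i}=\sum_kW_{k,i}\,S_i(f_{j,i},f_{k,i}),\tag{3}$$

where

$$\eta_i=\Big(\frac{L}{L+\sum_{t<i}V_t}\Big)^{1/2},\qquad V_i=\sum_jW_{j,i}\,g_{j,i}^2 .$$

The procedure $\delta^*$ reports the smallest weighted median of the $f_{j,i}$ under the weights $W_{j,i}$. It does not use $n$, $\kappa$, $\tau$ or $G$, and it takes $O(M^2)$ operations per period. Put

$$P_G(u)=\inf_{x\ge1}\Big\{ux+\frac{G(x)}{x^2}\Big\}.$$

**THEOREM 1.** *Under Conditions 1 and 2, for any finite or countable list of candidates and every $n$,*

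$$\bar R(\delta^*;n)\le C_0\,\kappa\,\inf_j\big\{\bar R(\delta_j;n)+P_G(\varepsilon_j)\big\},\qquad \varepsilon_j=\frac{(\log(1/\pi_j)+2L)^2}{Ln},$$

*where $C_0$ is an absolute constant.*

The theorem assumes nothing about the candidates. Adding Condition 0, and noting that $\varepsilon_j\le9\varepsilon$ for a finite list, gives the following.

**COROLLARY 1.** *Assume Conditions 0 and 1 and take $s_i=0$. For a finite list and any variance process,*

$$R(\delta^*;n)\le C\Big\{\min_jR(\delta_j;n)+\Big(\frac{\log M}{n}\Big)^{2/3}\Big\}.$$

*For a countable list, $\delta^*$ is consistent whenever some candidate is consistent.*

**Remarks.**

1. The method works because of the inequality $E_iS_i(a,b)\ge\rho_i(b)/10-17\kappa\rho_i(a)$. Its right side is standardized by $v_i$, although the score does not involve $v_i$. The cost is noise. With $s_i=0$, a forecast that is off by a small fraction $t$ of a standard deviation yields a signal of order $t^2$ and a variance of order $t$. Equating $nt^2$ and $\sqrt{nt}$ suggests the rate $t^2=n^{-2/3}$.

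2. If $\sup_iE\Lambda_i^\nu<\infty$, the penalty is $O(\varepsilon^{(2+\nu)/(3+\nu)})$. This covers GARCH processes with such a moment, given a positive lower bound on the intercept. No volatility model is fitted.

3. Suppose that a variance estimate satisfies $\xi_1\le\hat v_i/v_i\le\xi_2$, as in Theorem 2 of Yang (2004), and that $\xi_2$ is known. With $s_i^2=\hat v_i/\xi_2$ the penalty is $O(\varepsilon\sqrt{\xi_2/\xi_1})$. Thus the risk of the variance estimator can be removed from that bound altogether.

4. AFTER with its pooled variance estimate (equation (6) of Yang, 2004) can be inconsistent under our conditions. Take normal errors, $m_i=f_{1,i}=0$ and $f_{2,i}=1$. The log ratio of its weights is $\sum_{t<i}(2Y_t-1)/(2\hat v_t)$. Let $v_N\to\infty$, with the other variances fixed. With probability $1/2$ the term $t=N$ tends to $+\infty$, while the next $N$ terms tend to zero. So a large $v_N$ makes the risk at time $2N$ exceed $1/5$, and this can be repeated along a sparse sequence of times.

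5. Relative errors have long been used in forecast evaluation (Armstrong and Collopy, 1992). Bounded pairwise scores obeying an inequality like that in Remark 1 underlie $\rho$-estimation (Baraud and Birgé, 2018). The choice of $\eta_i$ follows Cesa-Bianchi, Mansour, and Stoltz (2007), and the passage from second-order bounds to fast rates follows Koolen, Grünwald, and van Erven (2016).

### 2.2. The Minimax Risk

The bound can be improved when some candidate is very accurate. Define a second score,

$$T_i(a,b)=\operatorname{sign}(|Y_i-b|-|Y_i-a|)\,\min\Big\{1,\frac{|a-b|}{2s_i}\Big\}.$$

When $s_i=0$, it just records which forecast came closer. Its mean has the same order as the *variance* of $S_i$, so a small multiple of $T_i$ offsets the noise in $S_i$.

For $0\le r\le1$, let $\mathcal R_G(r)=\inf_\delta\sup R(\delta;n)$. The supremum is over processes and lists of $M$ candidates that satisfy Conditions 0–2 and $\min_jR(\delta_j;n)\le r$. Let

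$$x_G(u)=\min\{x\ge1:\ G(x)\le ux^2\}.$$

**THEOREM 2.** *For every $G$ and $r$, with $u=r+\varepsilon$,*

$$\mathcal R_G(r)\asymp r+\sqrt{\varepsilon\,u\,x_G(u)} .\tag{4}$$

*The upper bound is attained by (3) with $S_i$ replaced by $S_i+\theta T_i$, where*

$$\theta=\Big(\frac{\varepsilon}{u\,x_G(u)}\Big)^{1/2},\qquad \eta_i=\frac{\theta}{864\sqrt\kappa}.$$

*The lower bound already holds for independent observations with conditionally normal errors.*

For unrestricted volatility, (4) becomes

$$\mathcal R_1(r)\asymp r+\varepsilon^{1/2}r^{1/4}+\varepsilon^{3/4}.$$

Hence, for fixed $M$, a candidate's rate $n^{-a}$ can be retained under arbitrary volatility if and only if $a\le2/3$. Even an exact candidate guarantees only $n^{-3/4}$. Maximizing over $r$ shows that the method of Section 2.1 attains the price for all $G$ simultaneously.

**THEOREM 3.** *Let $\Delta=\{\delta_1,\ldots,\delta_M\}$. Under Conditions 0–2, for every $G$ and every $K\ge K_0$,*

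$$\Pi_K(\Delta)\asymp P_G(\varepsilon).$$

In particular, if the standard deviation is known only up to a factor $\Lambda$, the price is of order $\min\{\Lambda\varepsilon,\varepsilon^{2/3}\}$.

### 2.3. Two Limits on What Can Be Achieved

Neither the constant factor nor the symmetry assumption can be dropped.

**PROPOSITION 1.** *In each case below there are two processes, sharing two constant candidates and satisfying Condition 0, and a constant $c>0$. For every $n$, every combined procedure satisfies the stated inequality under at least one of the two processes.*

1. *The errors are conditionally normal, and $R(\delta;n)\ge\min_jR(\delta_j;n)+c$.*
2. *One candidate is exact, the conditional error densities are log-concave and within any prescribed positive total variation distance of normal densities, and $R(\delta;n)\ge c$.*

By the second part, an arbitrarily small amount of unknown skewness makes consistency impossible when volatility is unrestricted.

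## 3. COMBINING FOR IMPROVEMENT

We now assume Conditions 0 and 1, with $\kappa$ and $\tau$ known and no floor supplied. Discretizing the convex combinations and applying Corollary 1 gives a penalty of about $(M/n)^{2/3}$. This is too large by a power of $M$. Nearby combinations can be compared with less noise than distant ones, and an optimal method has to use this fact.

### 3.1. A Bound for General Target Classes

Let $D_i=\max_jf_{j,i}-\min_jf_{j,i}$. By Condition 0, $s_i=D_i/(2\sqrt\tau)$ is a floor, and we use it in (2). For internal procedures with forecasts $z_i$ and $z_i'$, define

$$d^2(\delta,\delta')=\frac1n\sum_{i=1}^nE\,\frac{(z_i-z_i')^2}{D_i^2}\le1 .$$

Fix an internal procedure $\delta^0$ and finite sets $\Psi_1,\ldots,\Psi_J$ of internal procedures. These need not be linear combinations. Fix $0<\theta_1<\cdots<\theta_J\le1$ with $\theta_{l+1}\ge2^{1/3}\theta_l$, and put $\lambda_l=\theta_l/B$.

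A *path* is a sequence $\omega=(\delta^1,\ldots,\delta^J)$ with $\delta^l\in\Psi_l$. Write $z_i^l$ for the forecast of $\delta^l$. Given a distribution $W_i$ on paths, set

$$g_i(a)=\sum_{\omega}W_i(\omega)S_i\big(a,z_i^J(\omega)\big),\qquad p_i(\omega)=\sum_{l=1}^J\theta_l^2\,\frac{(z_i^J-z_i^{l-1})^2}{D_i^2},$$

and let $Q_i(\omega)=g_i(z_i^J)-p_i(\omega)$. To form $W_i$, start from $\Phi_J(\omega)=\sum_{t<i}Q_t(\omega)$ and recurse downward:

$$\Phi_{l-1}(\delta^1,\ldots,\delta^{l-1})=\frac1{\lambda_l}\log\Big[\frac1{|\Psi_l|}\sum_{\delta^l\in\Psi_l}e^{\lambda_l\Phi_l(\delta^1,\ldots,\delta^l)}\Big].\tag{5}$$

Under $W_i$, the conditional probability of $\delta^l$ given its predecessors is proportional to $e^{\lambda_l\Phi_l}$. The procedure $\delta^\dagger$ reports the smallest $W_i$-median of $z_i^J$.

**THEOREM 4.** *For a sufficiently large $B=B(\kappa,\tau)$,*

$$R(\delta^\dagger;n)\le C\min_{\omega}\Big\{R(\delta^J;n)+\sum_{l=1}^J\Big[\theta_l^2\,d^2(\delta^J,\delta^{l-1})+\frac{\log|\Psi_l|}{n\theta_l}\Big]\Big\}.$$

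Trees of exponential weights appear in Cesa-Bianchi et al. (2017). The additional ingredient here is the penalty $p_i$. In quiet periods the noise at level $l$ is absorbed by the loss, and in turbulent periods it is absorbed by the penalty. The procedure need not know which case applies.

### 3.2. What Is the Price of Convex and Sparse Combining?

For $1\le k\le M$, let $\Psi^{(k)}$ consist of the procedures $\sum_jw_jf_{j,i}$, where $w$ is a fixed probability vector with at most $k$ nonzero entries. Let $\bar k$ be the largest integer not exceeding $k$ for which $\bar k^2\log(eM/\bar k)\le n$.

**THEOREM 5.** *Under Conditions 0 and 1, for every $k$ and every $K\ge K_0$,*

$$\Pi_K(\Psi^{(k)})\asymp\psi_k:=\bar k^{1/3}\Big(\frac{\log(eM/\bar k)}{n}\Big)^{2/3}.$$

*The lower bound holds for conditionally normal errors. In particular,*

$$\Pi_K(\Psi^{(M)})\asymp\begin{cases}(M/n^2)^{1/3}, & M\le\sqrt n,\\[2pt] \{\log(eM/\sqrt n)/n\}^{1/2}, & M>\sqrt n.\end{cases}$$

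The second line is the rate of convex aggregation in homoskedastic regression (Tsybakov, 2003). The first exceeds the usual $M/n$ by the factor $(n/M^2)^{1/3}$. In relative terms, unknown volatility is therefore most costly when only a few forecasts are combined.

### 3.3. Protecting a Given Method

Volatility is often predictable, and a method with a good variance model can then beat the worst-case rates. This advantage need not be given up.

Let $\delta_0$, with forecasts $f_{0,i}$, be any procedure available to the combiner, such as AFTER. Take $s_i=0$ and $H=n^{1/3}\log^{2/3}(eMn)$. If $H>n$, let $\delta_F=\delta_0$. Otherwise $\delta_F$ follows $\delta_0$ through the first time $N$ at which

$$\max_{1\le j\le M}\sum_{i\le N}S_i(f_{j,i},f_{0,i})\ge264\,\kappa H .$$

It then starts the method of Section 2.1 on the list $\delta_0,\ldots,\delta_M$.

**PROPOSITION 2.** *Under Condition 1,*

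$$\bar R(\delta_F;n)\le C\min\Big\{\bar R(\delta_0;n)+\frac1n,\ \ \min_j\bar R(\delta_j;n)+\Big(\frac{\log(eMn)}{n}\Big)^{2/3}\Big\}.$$

If all $M+1$ procedures satisfy Condition 0, then $\bar R$ may be replaced by $R$. The $M$ procedures that attain Theorem 5 can also be added to the list. One procedure then retains the rate of $\delta_0$ and competes with every sparse or convex combination, at the additional cost shown in the proposition.

## 4. CONCLUDING REMARKS

Forecasts can be combined successfully under variance-standardized loss without any model for the variances. Symmetry and unimodality make relative forecast errors informative about this unobserved loss. The price is polynomially larger than with known variances unless the target class is large, and we have determined it up to constants for adaptation and for convex and sparse improvement.

The results have limitations. The constants are not optimized. The refinement in Theorem 2 uses $r$ and $G$. The method of Section 3.1, like Yang's discretization, is computationally expensive. Our lower bounds use volatility that the combiner cannot predict, so they do not apply within a particular parametric volatility model. Proposition 2 allows such a model to be used without relying on it.

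## APPENDIX: PROOFS

The proofs use three lemmas, stated and proved at the end. Let $\phi_x$ be the $N(0,x^2)$ density and let $\phi=\phi_1$. Define

$$\gamma_i(a)=\min\{1,|a-m_i|/s_i\}\,\sqrt{\rho_i(a)},$$

where the first factor is one if $s_i=0$. Then $\gamma_i\le x\rho_i+\sqrt{\rho_i}\,1\{\Lambda_i>x\}$ for every $x\ge1$.

**Proof of Theorem 1.** Put

$$\hat r=\frac1n\sum_iE\sum_kW_{k,i}\rho_i(f_{k,i}),\qquad \Gamma=\frac1n\sum_iE\sum_kW_{k,i}\gamma_i(f_{k,i}).$$

At least half of the weight lies on forecasts that are at least as far from $m_i$ as the median is. This and the Cauchy–Schwarz inequality give, respectively,

$$\bar R(\delta^*;n)\le2\hat r,\qquad \Gamma\le x\hat r+\sqrt{\hat r\,G(x)} .\tag{A.1}$$

Antisymmetry gives $\sum_jW_{j,i}g_{j,i}=0$. Let $V=\sum_{i\le n}V_i$. Since $V_i\le1\le L$, we have

$$\sum_i\eta_iV_i\le\sqrt L\sum_i\frac{V_i}{(\sum_{t\le i}V_t)^{1/2}}\le2\sqrt{LV}.$$

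Lemma 2 therefore yields $\sum_ig_{j,i}\le\{n\varepsilon_j(L+V)\}^{1/2}$.

By Jensen's inequality, Lemma 1(b) and (A.1),

$$EV/n\le14\sqrt\kappa\,\Gamma\le28\sqrt\kappa\,x\,\{\hat r+G(x)/x^2\}.$$

Take expectations in the bound on $\sum_ig_{j,i}$, and use Lemma 1(a) and $L\le n\varepsilon_j$. This gives

$$\begin{aligned}\frac{\hat r}{10}-17\kappa\bar R(\delta_j;n)&\le\varepsilon_j+\big[28\sqrt\kappa\,\varepsilon_jx\,\{\hat r+G(x)/x^2\}\big]^{1/2}\\&\le\varepsilon_j+140\sqrt\kappa\,\varepsilon_jx+\frac{\hat r+G(x)/x^2}{20}.\end{aligned}$$

Solve for $\hat r$ and minimize over $x$ and $j$. ∎

**Proof of Theorem 2.** Write $x=x_G(u)$.

*Upper bound.* Note that $\theta\le1$. Define $\hat r$ and $\Gamma$ from the new weights. Let $\delta_j$ have risk at most $r$, and let $\Gamma_j=n^{-1}\sum_iE\gamma_i(f_{j,i})$. As in (A.1), $\Gamma_j\le xr+\sqrt{rG(x)}\le2ux$.

By Lemma 1(b), and Lemma 1(d) with threshold $\theta^{-2}$,

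$$EV/n\le28\sqrt\kappa\,\Gamma+4\Gamma+2\theta^2G(\theta^{-2})\le32\sqrt\kappa\,\Gamma+2\theta^2G(\theta^{-2}).$$

Lemma 2 and parts (a) and (d) of Lemma 1 then give

$$\frac{\hat r}{10}+\frac{\theta\Gamma}{27}\le17\kappa r+5\sqrt\kappa\,\theta\Gamma_j+\frac{864\sqrt\kappa\,\varepsilon}{\theta}+\frac{\theta\Gamma}{27}+\theta^3G(\theta^{-2}).$$

The terms in $\Gamma$ cancel. We have $\theta ux=\varepsilon/\theta=\sqrt{\varepsilon ux}$. Since $\theta^{-2}\ge x$, we also have

$$\theta^3G(\theta^{-2})\le\theta^3ux^2=\theta\varepsilon x\le\theta ux .$$

Finally, the risk of the weighted median is at most $2\tau\hat r$.

*Lower bound.* Take $s_i=1$. First let all candidates forecast zero, let $v_i=1$, and let $m_i=\pm\sqrt r$ with independent fair signs. Every procedure then has risk at least $r$.

For the other term, the definition of $x$ and monotonicity imply that $G(x')\ge ux^2$ for $1\le x'<x$. Thus $ux^2\le1$ if $x>1$, and $ux^2\le2$ in any case. Set

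$$q=c_1ux^2,\qquad p=c_1\sqrt{\varepsilon ux},\qquad c_1=1/208 .$$

Split the $n$ periods into $b=\lfloor\log_2M\rfloor$ blocks, possibly empty, of length at most $n/b+1\le4/\varepsilon$. Index the candidates by $\sigma\in\{-1,1\}^b$, repeating some if necessary.

Independently, each period is *quiet* with probability $p$, *turbulent* with probability $q$, and *idle* otherwise. The type is outside information. In idle periods all forecasts are zero and $Y_i\sim N(0,1)$. In the other periods of block $g$, candidate $\sigma$ forecasts $\sigma_g/2$. Under process $\sigma$:

- in quiet periods, $Y_i\sim N(\sigma_g/2,1)$;
- in turbulent periods, $Y_i\sim N(0,x^2)$ if $r\ge\varepsilon$, and $Y_i\sim N(\sigma_g/2,x^2)$ if $r<\varepsilon$.

Conditions 0–2 hold. Candidate $\sigma$ has risk $q/(4x^2)\le r$ if $r\ge\varepsilon$, and risk zero otherwise.

Now flip $\sigma_g$, moving first the quiet component and then the turbulent one. By Lemma 3, the squared Hellinger distance $\int(\sqrt f-\sqrt{f'})^2$ between the two laws of the data from one period of block $g$ is at most

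$$\frac{12p^2x}{q}+\frac{q}{2x^2}\,1\{r<\varepsilon\}\le13c_1\varepsilon .$$

For the whole sample it is at most $52c_1=1/4$. The total variation distance is therefore at most $1/2$.

The type of period $i$ is independent of the past, and the current forecasts do not distinguish quiet from turbulent periods. Also $(a-\frac12)^2+(a+\frac12)^2\ge\frac12$ for every $a$. Hence the expected loss in each period, averaged over $\sigma$, is at least $p/8$. ∎

**Proof of Theorem 3.** The upper bound follows from Theorem 1. For the lower bound, let $x$ be the smallest number in $[1,\infty)$ with $G(x)\le\varepsilon x^3$. Then $P_G(\varepsilon)\le2\varepsilon x$. If $x<2$, apply Theorem 2 with $r=0$.

Otherwise take $r=\lambda\varepsilon x$ with $0<\lambda\le1/2$, so that $u\le\varepsilon x$. For $1\le x'<x$ we have $1\ge G(x')\ge\varepsilon x^3>ux'^2$. Thus $r\le1$ and $x_G(u)\ge x$. By Theorem 2,

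$$\Pi_K(\Delta)\ge\mathcal R_G(r)-Kr\ge(c\sqrt\lambda-K\lambda)\,\varepsilon x .$$

Choose $\lambda$ small, depending on $K$. ∎

**Proof of Proposition 1.** In both parts the periods are independent and identically distributed.

*Part 1.* Let $X$ be a standard Brownian motion, let $b\ge1$, and let $t_0=1/(8b^2)$. Let $\zeta$ be the minimum of $t_0$ and the exit time of $X$ from $(-b\sqrt{t_0},\sqrt{t_0})$. Take

$$m=X_\zeta,\qquad v=1-\zeta,\qquad Y=X_1 .$$

Given $(m,v)$, we have $Y\sim N(m,v)$. Unconditionally, $Y\sim N(0,1)$.

Since $EX_\zeta=0$, we have $E(m/v)=-E(X_\zeta w)$, where $w=(1-t_0)^{-1}-(1-\zeta)^{-1}$ lies between $t_0-\zeta$ and $4(t_0-\zeta)$. By Brownian scaling,

$$t_0^{-3/2}E(X_\zeta w)\ge E\big[(1-\zeta/t_0)1\{X_\zeta=\sqrt{t_0}\}\big]-4b\,P\Big(\min_{t\le1}X_t\le-b\Big).$$

As $b\to\infty$, the first term has a positive limit and the second tends to zero. Fix $b$ large, so that $\mu=E(m/v)/E(1/v)\ne0$.

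Use the candidates $\pm\mu$. Condition 0 holds because $|m\pm\mu|\le2b\sqrt{t_0}\le\sqrt v$. The second process reverses the signs of $m$ and $Y$, which leaves the law of the observed data unchanged. Under the two processes, a forecast $a$ exceeds the best candidate's risk by $E(1/v)(a\mp\mu)^2$. The average of these is at least $\mu^2$.

*Part 2.* Let $w$ now be a smooth odd function supported on $[-1,1]$ with $\int uw(u)\,du=1$. For $k\ge0$ put $a_k=1-2^{-k}$ and $r_k(y)=a_k4^{-k}w(2^{-k}y)$. For $k\ge1$ and small $t>0$, put

$$q_k^\pm=\phi_{2^k}\pm t\,2^k(r_k-r_{k-1}).$$

After rescaling,

$$2^kq_k^\pm(2^ku)=\phi(u)\pm t\{a_kw(u)-4a_{k-1}w(2u)\}.$$

The perturbation is supported on $[-1,1]$ and is $O(t)$ in $C^2$ norm, uniformly in $k$. For small $t$, each $q_k^\pm$ is therefore a log-concave density within $O(t)$ of a normal one. Its mean is $\pm t$ and its variance is $4^k-t^2$.

Let the outside information select $k$ with probability $2^{-k}$, and use the candidates $\pm t$. Since $r_0=0$ and $\|r_k\|_1\to0$, telescoping shows that $\sum_k2^{-k}q_k^+=\sum_k2^{-k}q_k^-$. The two processes thus generate the same observable law. Periods with $k=1$ alone contribute at least $t^2/8$ to the average of the two risks. ∎

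**Proof of Theorem 4.** Fix a period $i$ and drop its index. Write $\langle\cdot\rangle$ for the average over paths under $W$, and $\langle\cdot\rangle_l$ for the conditional average given the first $l$ coordinates. The growth of the $\theta_l$ implies that $0\le p\le3$, and that $\sum_{\theta_l\le t}\theta_l\le5t$ for every $t>0$. Take $B\ge5$.

Let $I_l$ be the increment of $\Phi_l$ in this period. By (5), $I_J=Q$ and $I_{l-1}=\lambda_l^{-1}\log\langle e^{\lambda_lI_l}\rangle_{l-1}$. Jensen's inequality and downward induction give

$$\langle Q\rangle_l\le I_l\le\lambda_J^{-1}\log\langle e^{\lambda_JQ}\rangle_l .$$

Let $a_l$ be any real number depending on the path only through its first $l-1$ coordinates, and put $c_l=g(a_l)$. Then $|Q-c_l|\le5$. Since $e^y-1\le2|y|$ for $y\le1$, the last display implies

$$|I_l-c_l|\le\min\{5,\ 2\langle|Q-c_l|\rangle_l\}.$$

Using $e^y\le1+y+y^2$ for $y\le1$, we obtain

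$$I_{l-1}\le\langle I_l\rangle_{l-1}+4\lambda_l\langle(Q-c_l)^2\rangle_{l-1}.$$

Antisymmetry gives $\langle Q\rangle=-\langle p\rangle$. Average over paths and sum over $l$:

$$I_0\le-\langle p\rangle+\frac4B\sum_l\theta_l\big\langle2\{g(z^J)-g(a_l)\}^2+6p\big\rangle .$$

Suppose that $D>0$, and let $t=D/\sqrt v$. If the $a_l$ are determined by $\mathcal F_{i-1}$ and the path, Lemma 1(c) with $s=D/(2\sqrt\tau)$ yields

$$E_iI_0\le-\Big(1-\frac{120}B\Big)\langle p\rangle+\frac{416\sqrt{\kappa\tau}}{B}\sum_l\theta_l\,t\,\frac{\langle(z^J-a_l)^2\rangle}{D^2}.\tag{A.2}$$

Choose $a_l=z^{l-1}$ if $\theta_l>t$, and $a_l=m$ otherwise. These choices are made only in the analysis, so they may depend on the unknown $m$ and $v$. Levels of the first kind contribute at most $\langle p\rangle$ to the sum in (A.2). The others contribute at most $5\langle(z^J-m)^2\rangle/v\le5\tau\langle\rho(z^J)\rangle$. For large $B$, therefore,

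$$E_iI_0\le\langle\rho(z^J)\rangle/20 .\tag{A.3}$$

This also holds when $D=0$, since then $I_0=0$.

By (5), the sum of the increments $I_0$ over the $n$ periods is at least

$$\sum_iQ_i(\omega)-\sum_l\lambda_l^{-1}\log|\Psi_l|$$

for every fixed path $\omega$. Lemma 1(a) gives

$$E_iQ_i(\omega)\ge\langle\rho_i(z_i^J)\rangle/10-17\kappa\rho_i(z_i^J(\omega))-p_i(\omega).$$

Combining these facts with (A.3),

$$\frac1{20n}\sum_iE\langle\rho_i(z_i^J)\rangle\le17\kappa R(\delta^J;n)+\sum_l\Big[\theta_l^2d^2(\delta^J,\delta^{l-1})+\frac{B\log|\Psi_l|}{n\theta_l}\Big].$$

The median argument of (A.1) and the inequality $R\le\tau\bar R$ finish the proof. ∎

**Proof of Theorem 5.** Put $\ell=\log(eM/\bar k)$ and $\theta=(\bar k^2\ell/n)^{1/3}\le1$. Then

$$\psi_k=\theta^2/\bar k=\bar k\ell/(n\theta).$$

If $\bar k<k$, maximality of $\bar k$ gives $\theta^3>1/4$.

*Upper bound.* Let $N_l=2^{l-1}$ and $t_l=N_l/\bar k$. Let $J$ be the last index with $t_J\le\theta^{-3}$, and set

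$$\theta_l=\theta\min\{t_l^{2/3},t_l^{1/3}\}.$$

These numbers meet the requirements of Theorem 4. Let $\Psi_l$ consist of the simple averages of $N_l$ candidates, with repetitions allowed and at most $k$ distinct members.

We always have $|\Psi_l|\le\binom{M+N_l}{N_l}$. If $\bar k=k$, we also have $|\Psi_l|\le\binom Mk\binom{N_l+k}{k}$. If $\bar k<k$, then $t_l<4$ for all $l$. Using $\binom ab\le(ea/b)^b$, in every case

$$\log|\Psi_l|\le C\,\bar k\ell\,\min\{t_l,1\}\,(1+|\log t_l|).$$

Fix $\delta\in\Psi^{(k)}$ with weights $w$. We apply Maurey's sampling argument at all levels at once. Draw candidates independently from $w$, independently of the data, and let $\delta^l$ average the first $N_l$ draws. Averaged over the draws, $d^2(\delta^J,\delta^{l-1})$ is at most $2/N_l$, and $R(\delta^J;n)$ is at most

$$R(\delta;n)+\tau/N_J\le R(\delta;n)+2\tau\psi_k .$$

The $l$th summand in Theorem 4 is therefore, on average, at most

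$$C\psi_k\,(1+|\log t_l|)\min\{t_l^{1/3},t_l^{-1/3}\}.$$

The $t_l$ form a geometric sequence with ratio 2, so these terms sum to at most $C\psi_k$. The minimum over paths is no larger than the average.

*Lower bound.* Let $k'=\min\{\bar k,\lfloor M/2\rfloor\}\ge\bar k/3$ and $b=\lfloor M/k'\rfloor\ge2$. Then $\ell\le C\log b$. Form $k'$ disjoint groups of $b$ candidates. Let all forecasts be independent and uniform on $\{-1/2,1/2\}$.

Select one member $U_g$ of each group, uniformly and independently, and let $\mu_i$ be the average of the selected forecasts. For small constants $\lambda$ and $c_1$, put

$$x=1/(\lambda\theta)\ge1,\qquad p=c_1\sqrt\lambda\,\theta^2\le1/2 .$$

Independent outside information makes $Y_i\sim N(\mu_i,1)$ with probability $p$, and $Y_i\sim N(0,x^2)$ otherwise. For each selection, Conditions 0 and 1 hold, and

$$R(\Psi^{(k)};n)\le\frac1{4k'x^2}\le\lambda^2\psi_k .$$

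Changing one $U_g$ changes $\mu_i$ by at most $1/k'$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence and apply Lemma 3. The divergence between the resulting laws of the data is at most

$$12np^2x/k'^2\le Cc_1^2\log b .$$

Because the $U_g$ are independent, this also bounds the mutual information between $U_g$ and the data.

Let $\alpha_g$ be the probability that a draw from the posterior of $U_g$, given the data before time $i$, equals $U_g$. By data processing, the binary divergence satisfies $\mathrm{kl}(\alpha_g\|1/b)\le Cc_1^2\log b$. Since $\inf_{b\ge2}\mathrm{kl}(\frac34\|\frac1b)/\log b>0$, a small absolute $c_1$ ensures that $\alpha_g\le3/4$.

The current forecasts are independent of the past and of the selection. Also, $\alpha_g$ is the expected sum of the squared posterior probabilities. So the smallest possible mean squared error in predicting $\mu_i$ is

$$\frac1{4k'^2}\sum_g(1-\alpha_g)\ge\frac1{16k'} .$$

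Every procedure thus has average risk at least $p/(16k')\ge c_1\sqrt\lambda\,\psi_k/16$. Subtract $K\lambda^2\psi_k$ and choose $\lambda$ small.

*The case $k=M$.* If $M\le\sqrt n$, then $\bar k=M$. Otherwise $\bar k<M$, so $\bar k^2\ell\asymp n$ and $\psi_M\asymp\sqrt{\ell/n}$. Moreover, $\sqrt\ell\le\sqrt n/\bar k\le2\sqrt\ell$, which implies $\ell\asymp\log(eM/\sqrt n)$. ∎

**Proof of Proposition 2.** The case $H>n$ is trivial, so let $H\le n$. On $\{N<n\}$, apply Theorem 1 conditionally on $\mathcal F_N$. For every $j\in\{0,\ldots,M\}$,

$$E\sum_{N<i\le n}\rho_i(\hat y_i)\le C\{n\bar R(\delta_j;n)+H\,P(N<n)\}.\tag{A.4}$$

For $j\ge1$, the scores sum to at most $264\kappa H+1$ by time $\min(N,n)$. Optional stopping and Lemma 1(a) give

$$E\sum_{i\le\min(N,n)}\rho_i(f_{0,i})\le C\{n\bar R(\delta_j;n)+H\}.$$

Together with (A.4), this proves the second bound in the minimum.

For the first bound, put $\lambda=\sqrt{H/n}\le1$, so that $\lambda H=\log(eMn)$. Abbreviate $S=S_i(f_{j,i},f_{0,i})$. Here $\gamma_i=\sqrt{\rho_i}$. By antisymmetry and parts (a) and (b) of Lemma 1,

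$$E_iS+\lambda E_iS^2\le18\kappa\rho_i(f_{0,i})+245\kappa\lambda^2 .$$

Hence $\exp\big[\lambda\sum_{i\le t}\{S-18\kappa\rho_i(f_{0,i})-245\kappa\lambda^2\}\big]$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/n$ it stays below $eMn$ for all $j$ and $t$. On that event, $N\le n$ forces $\sum_{i\le n}\rho_i(f_{0,i})\ge H$. Markov's inequality gives

$$H\,P(N\le n)\le1+n\bar R(\delta_0;n).$$

Now use (A.4) with $j=0$. ∎

The first lemma contains the properties of the two scores on which all the upper bounds rest.

**LEMMA 1.** *Assume Condition 1 and $0\le s_i\le\sqrt{v_i}$. For $\mathcal F_{i-1}$-measurable $a,a',b$:*

*(a)* $E_iS_i(a,b)\ge\rho_i(b)/10-17\kappa\rho_i(a)$.

*(b)* $E_iS_i(a,b)^2\le7\sqrt\kappa\,\{\gamma_i(a)+\gamma_i(b)\}$.

*(c) If $s_i>0$, then* $E_i\{S_i(a,b)-S_i(a',b)\}^2\le26\sqrt\kappa\,(a-a')^2/(s_i\sqrt{v_i})$.

*(d)* $E_iT_i(a,b)\ge\gamma_i(b)/27-5\sqrt\kappa\,\gamma_i(a)$. *Also, for every $x\ge1$,*

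$$T_i(a,b)^2\le x\{\gamma_i(a)+\gamma_i(b)\}+1\{\Lambda_i>x\}.$$

**Proof.** Condition on $\mathcal F_{i-1}$ and rescale so that $m=0$, $v=1$ and $s\le1$. By Khinchine's representation of symmetric unimodal laws, there is a random $A>0$ such that $Y$ is uniform on $[-A,A]$ given $A$. That is, $h(u)=E[1\{A>|u|\}/(2A)]$ almost everywhere. Consequently

$$EA^2=3,\qquad EA^{-2}=\int\frac{h(0)-h(u)}{u^2}\,du\le\kappa,\qquad h\le\frac{\sqrt\kappa}2 .$$

In (a), (b) and (d) we may assume that $a\ne b$. Put $\mu=(a+b)/2$, $d=(a-b)/2$ and $y=\sqrt{d^2+s^2}$. Then

$$S=\frac{2d\,(Y-\mu)}{(Y-\mu)^2+y^2}.$$

(a) Integration over $[-A,A]$ gives

$$E(S\mid A)=\frac{b^2-a^2}{2A^2+2s^2+a^2+b^2}\cdot\frac{\operatorname{artanh}w}{w},\qquad w=\frac{2A\mu}{A^2+\mu^2+y^2}.$$

The last factor is at least one, and is read as one at $w=0$. If $b^2\ge a^2$, Jensen's inequality yields

$$ES\ge\frac{b^2-a^2}{8+2b^2}\ge\frac{b^2-a^2}{10\max(1,b^2)}\ge\frac{\rho(b)-\rho(a)}{10}.$$

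Now let $b^2<a^2$. If $|a|\le A/4$, then $|w|\le1/2$, the last factor is at most 2, and $|E(S\mid A)|\le a^2/A^2$. Otherwise $|E(S\mid A)|\le1\le16a^2/A^2$. Hence $|ES|\le\min(1,16\kappa a^2)\le16\kappa\rho(a)$. Since $\rho(b)\le\rho(a)$, (a) follows.

(b) We have $S^2\le4d^2/\{(Y-\mu)^2+y^2\}$, so $ES^2\le2\pi\sqrt\kappa\,d^2/y$. Together with $S^2\le1$ and $s\le1$, this gives

$$ES^2\le7\sqrt\kappa\,\min(1,|d|)\min(1,|d|/s).$$

Now use $|d|\le\max(|a|,|b|)$.

(c) Differentiating (2) gives $|\partial S/\partial a|\le4\{(Y-a)^2+s^2\}^{-1/2}$. So $E(\partial S/\partial a)^2\le8\pi\sqrt\kappa/s$. Integrate from $a'$ to $a$ and apply the Cauchy–Schwarz inequality.

(d) By symmetry,

$$ET=\operatorname{sign}(b^2-a^2)\,P(|Y|\le|\mu|)\,\min(1,|d|/s).$$

For $t>0$,

$$\min(1,\sqrt\kappa\,t)\ge P(|Y|\le t)\ge E\frac t{t+A}\ge\frac t{t+\sqrt3}\ge\frac{\min(1,t)}3 .$$

If $|b|\ge3|a|$, then $|\mu|$ and $|d|$ are at least $|b|/3$, and $ET\ge\gamma(b)/27$. Otherwise both are at most $2|a|$, so $|ET|\le4\sqrt\kappa\,\gamma(a)$, while $\gamma(b)\le9\gamma(a)$. This proves the first claim. The second follows from $|T|\le1$, from $|d|\le\max(|a|,|b|)$, and from $\min(1,t/s)\le\Lambda\min(1,t)$. ∎

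The next lemma is the standard second-order bound for exponential weights.

**LEMMA 2.** *Let the weights have the form in (3), with $\eta_i>0$ nonincreasing, $\eta_i|g_{j,i}|\le1$ and $\sum_jW_{j,i}g_{j,i}=0$. Then*

$$\sum_{i\le n}g_{j,i}\le\frac{\log(1/\pi_j)}{\eta_n}+\sum_{i\le n}\eta_iV_i .$$

**Proof.** The function $F_i(\eta)=\eta^{-1}\log\sum_k\pi_k\exp(\eta\sum_{t\le i}g_{k,t})$ is nondecreasing in $\eta$, and $F_0=0$. From $e^y\le1+y+y^2$ for $y\le1$, we get $F_i(\eta_i)-F_{i-1}(\eta_i)\le\eta_iV_i$. Thus $F_n(\eta_n)\le\sum_i\eta_iV_i$. Retain only the $j$th term in $F_n$. ∎

**LEMMA 3.** *For $x\ge1$ and $|a|,|a'|,|\mu|\le1/2$,*

$$\int\frac{\{\phi(y-a)-\phi(y-a')\}^2}{\phi_x(y-\mu)}\,dy\le6x(a-a')^2 .$$

**Proof.** We have $\phi_x\ge\phi/x$. Let $\alpha=a-\mu$ and $\alpha'=a'-\mu$, both in $[-1,1]$. With $\phi$ in place of $\phi_x$, the integral equals

$$e^{\alpha^2}-2e^{\alpha\alpha'}+e^{\alpha'^2}=\sum_{k\ge1}\frac{(\alpha^k-\alpha'^k)^2}{k!}\le(a-a')^2\sum_{k\ge1}\frac{k^2}{k!}=2e\,(a-a')^2 .$$

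Since $2e<6$, the claim follows. ∎
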